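\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\rmspan}{{\rm span}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dcov}{{\rm dcov}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\syx}{\mathcal{S}_{Y|X}}
\newcommand{\eps}{\varepsilon}

\title{Consistency of Random-Partition Sufficient Dimension Reduction
via a Trace Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient dimension reduction (SDR) looks for the few linear
combinations of the covariates on which a response depends. For $p\gg n$,
Hung and Huang proposed to screen the blocks of a random partition by
distance correlation, run sliced inverse regression (SIR) on the retained
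blocks, and average over partitions. We give a short, self-contained proof
of their consistency theorem from two ingredients: (1)~one deviation bound,
which handles the screening of all partitions at once without truncation;
(2)~a deterministic inequality, which bounds the error of the average by a
constant times the root mean square error of the individual fits. The
admissible dimension improves from $\log p=o(n^{(1-2\kappa_2)/3})$ to
$\log p=o(n^{1-2\kappa_2})$. We make explicit two conditions that the
original statement omits: the quantities that the procedure divides by do
not degenerate, and consistency of SIR includes an eigenvalue gap. Examples
show that neither can be deleted when the distribution varies with $n$.
\end{abstract}

\section{Introduction}\label{sec.intro}

A regression with many covariates is easier to interpret when the response
depends on only a few linear combinations of them. Consider a response
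$Y\in\mathbb{R}$ and centered covariates $X=(X_1,\ldots,X_p)^\top$ with
covariance $\Sigma$. The target of sufficient dimension reduction (SDR) is
the central subspace $\syx$ (Cook, 1994), the smallest subspace
$\rmspan(B)$ such that
\[
Y\perp\!\!\!\perp X\mid B^\top X .
\]
Write $d$ for its dimension and $B$ for a $p\times d$ basis. Sliced inverse
regression (SIR, Li, 1991) estimates it by the $d$ leading eigenvectors of
a sample version of $\Sigma^{-1}M$, where $M$ is the covariance of the
means of $X$ over slices of $Y$.

The sample covariance is singular when $p\ge n$. The integrated
random-partition method (iRP-SDR) of Hung and Huang (2017) therefore splits
the covariates into blocks, keeps the blocks having large distance
correlation (DC, Sz\'ekely, Rizzo and Bakirov, 2007) with $Y$, and runs SIR
in the envelope subspace that they span. The resulting kernel matrices are
averaged over partitions. Their main result, Theorem~2.3, says that the
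average estimates $\syx$ consistently.

The route they indicate is to extend the argument of Li, Zhong and Zhu
(2012) to blocks, deduce sure screening and then exact screening for a
given partition, and finally pass to the average. The argument of Li, Zhong
and Zhu treats the three terms of the distance covariance separately,
splits $U$-statistics into truncated parts and tails, and optimizes the
truncation level. The passage to the average needs a further argument,
since the number of partitions diverges and the kernel matrices are
nonsymmetric and of growing order. The preprint does not print these
proofs, and we have not seen the journal version, so our comparison is with
the route just described.

The tools used below are known. The permutation average in
Lemma~\ref{lem.dev} is due to Hoeffding (1963). The representation of
distance covariance by a kernel of order four is standard (see Huo and
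Sz\'ekely, 2016), and Oh, Han and Park (2026, Appendix~D.5) use it together
with sub-exponential bounds; we claim no novelty for Lemma~\ref{lem.dev}.
The lower bound in~(\ref{trace}) is the curvature lemma of Vu and Lei
(2013, Lemma~4.2), which sharpens the maximum principle of Fan (1949). The
idea of using it in place of perturbation theory is also theirs.
Eigenspaces of averaged symmetric matrices are studied by Fan {\it et al.}
(2019) and, for SDR, by Zhou and Cannings (2024). Our contribution is the
integration inequality of Lemma~\ref{lem.int} and the short proof of
consistency that it yields. Both lemmas are proved in full.

\section{Method: Simultaneous Screening and Integration}

The proof has three steps:
\begin{enumerate}\itemsep=0pt
\item
With probability tending to one, every block is classified correctly, and
hence every partition is screened correctly (Section~\ref{sec.screen}).
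\item
For fixed data, averaging the kernel matrices costs at most a constant
factor in the error (Section~\ref{sec.int}).
\item
An expectation over the data completes the argument
(Section~\ref{sec.est}).
\end{enumerate}

The data are $n$ independent copies $Z_1,\ldots,Z_n$ of $(Y,X)$. Both $p$
and the distribution may depend on $n$, but constants do not. The active
set $\A$ indexes the nonzero rows of $B$. As in Hung and Huang (2017),
$|\A|$, $d\ge1$ and the block size $r$ are fixed, and $r$ divides $p$. We
write $P_H$ for the orthogonal projection onto the column space of $H$,
$\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the
Frobenius norm.

\subsection{All envelope sketches via one deviation bound}
\label{sec.screen}

For independent copies $(V_i,W_i)$ of a pair of random vectors, the squared
distance covariance $\dcov^2(V,W)$ is the expectation of
\begin{equation}\label{kernel}
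\|V_1-V_2\|\,\big(\|W_1-W_2\|+\|W_3-W_4\|-2\|W_1-W_3\|\big).
\end{equation}
Its usual moment estimator is the average of~(\ref{kernel}) over all $n^4$
quadruples of observations. A \emph{block} is a set
$J\subseteq\{1,\ldots,p\}$ of size $r$. Its squared DC with $Y$ is
\[
\omega_J=\frac{\dcov^2(Y,X_J)}{\{\dcov^2(Y,Y)\,\dcov^2(X_J,X_J)\}^{1/2}},
\]
and $\widehat\omega_J$ is the plug-in estimate. For a partition $\cP$ into
blocks and a critical value $c$, put
\[
\widehat\A^{(\cP)}=\bigcup\{J\in\cP:\widehat\omega_J\ge c\},\qquad
\A^{(\cP)}=\bigcup\{J\in\cP:J\cap\A\ne\emptyset\}.
\]
The first set holds the covariates retained by iRP-SDR. The second does not
depend on the data, and belongs to
$\F=\{S:\A\subseteq S,\ |S|\le r|\A|\}$.

The conditions of Hung and Huang are the following.
\begin{itemize}\itemsep=0pt
\item[(C1)]
There are $s_0,C_1>0$ with $E\exp(s_0Y^2)\le C_1$ and
$\max_jE\exp(s_0X_j^2)\le C_1$.
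\item[(C2)]
There are $\kappa_1>0$ and $0\le\kappa_2<1/2$ with
$\omega_J\ge2\kappa_1n^{-\kappa_2}$ for all blocks $J$ that meet $\A$.
\item[(C3)]
Uniformly over blocks $J$ disjoint from $\A$, $\omega_J=o(n^{-\kappa_2})$.
\end{itemize}
We also require the quantities that the procedure divides by to stay away
from zero.
\begin{itemize}
\item[(C0)]
There is $\tau>0$ with $\dcov^2(Y,Y)\ge\tau$, $\dcov^2(X_J,X_J)\ge\tau$ for
all blocks $J$, and $\Sigma_{SS}\succeq\tau I$ for all $S\in\F$.
\end{itemize}
For fixed $p$ and a fixed distribution, (C0) is automatic, because $Y$ is
nonconstant and $\Sigma$ is invertible. In general it cannot be deleted;
see (M1) in Section~\ref{sec.examples}.

For a function $h$ of four observations, let
$\theta_h=Eh(Z_1,Z_2,Z_3,Z_4)$ and
$\widehat\theta_h=n^{-4}\sum_{i,j,k,l}h(Z_i,Z_j,Z_k,Z_l)$.

\begin{lem}[deviation bound]\label{lem.dev}
Consider $N$ functions $h$ satisfying
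$E\exp\{a|h(Z_i,Z_j,Z_k,Z_l)|\}\le b$ for all $i,j,k,l$, where $a,b>0$ are
constants. If $\ell=\log(nN)=o(n)$, then
$\max_h|\widehat\theta_h-\theta_h|=O_P(\sqrt{\ell/n})$.
\end{lem}

\begin{proof}
The variable $\xi=h(Z_1,\ldots,Z_4)-\theta_h$ has mean zero and
$Ee^{a|\xi|}\le b^2$. Since $e^x\le1+x+x^2e^{|x|}$, there is $C=C(a,b)$
such that $Ee^{t\xi}\le e^{Ct^2}$ for $|t|\le a/2$.

Let $U_h$ be the average of $h$ over quadruples of distinct indices, and
let $m=\lfloor n/4\rfloor$. Each ordering of the sample, cut into $m$
consecutive quadruples, gives a mean of $m$ independent copies of $\xi$.
The average of these means over all orderings is $U_h-\theta_h$. By
Jensen's inequality,
\[
E\exp\{tm(U_h-\theta_h)\}\le\exp(Cmt^2),\qquad |t|\le a/2 .
\]
For large $n$ we may take $t=\pm\sqrt{\ell/m}$. Markov's inequality then
gives $\max_h|U_h-\theta_h|\le(C+1)\sqrt{\ell/m}$, except with probability
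at most $2Ne^{-\ell}=2/n$.

All $Nn^4$ values $|h(Z_i,Z_j,Z_k,Z_l)|$ are at most $5\ell/a$, except with
probability at most $bNn^4e^{-5\ell}\le b/n$. The fraction of quadruples
with a repeated index is at most $6/n$. Hence
$\max_h|\widehat\theta_h-U_h|=O_P(\ell/n)$.
\end{proof}

Let $\X$ be the centered $n\times p$ data matrix divided by $\sqrt n$, so
that the sample covariance is $\widehat\Sigma=\X^\top\X$.

\begin{thm}[simultaneous screening]\label{thm.screen}
Suppose that (C0)--(C3) hold, $c=\kappa_1n^{-\kappa_2}$, and
$\log p=o(n^{1-2\kappa_2})$. There is a constant $\rho$ such that, with
probability tending to one, $\widehat\A^{(\cP)}=\A^{(\cP)}$ for all $\cP$,
and
\begin{equation}\label{iso}
\rho^{-1}\|v\|\le\|\X v\|\le\rho\|v\|
\quad\mbox{for all $v$ supported on a set in $\F$.}
\end{equation}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem.dev} to the kernels~(\ref{kernel}) of $(Y,Y)$,
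$(Y,X_J)$ and $(X_J,X_J)$ for all blocks $J$, and to the kernels
$(X_{1j}-X_{2j})(X_{1k}-X_{2k})/2$ of the entries of $\widehat\Sigma$. Here
$X_{ij}$ is the $i$-th observation of $X_j$. Each kernel involves at most
$8r$ scalar observations and is bounded in absolute value by $8r$ times the
largest of their squares. By (C1) we may take $a=s_0/(8r)$ and $b=8rC_1$.
As $N\le2p^r+p^2+1$, all these estimates have error $o_P(n^{-\kappa_2})$,
uniformly.

Their targets are bounded by (C1), and the denominators of the $\omega_J$
are bounded below by (C0). Thus
$\max_J|\widehat\omega_J-\omega_J|=o_P(n^{-\kappa_2})$. By (C2) and (C3),
with probability tending to one the blocks with $\widehat\omega_J\ge c$ are
exactly those that meet $\A$. Finally, the sets in $\F$ have bounded size,
so $\max_{S\in\F}\|\widehat\Sigma_{SS}-\Sigma_{SS}\|=o_P(1)$. Together with
(C0) and (C1), this gives~(\ref{iso}).
\end{proof}

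\subsection{Integration of the sketches via a trace inequality}
\label{sec.int}

Let $\widehat M$ be the sample covariance of the slice means, for any
slicing rule. The analysis of variance identity gives
$0\preceq\widehat M\preceq\widehat\Sigma$. When $\widehat\Sigma_{SS}$ is
invertible, SIR on $(Y,X_S)$ therefore has eigenvalues
$1\ge\lambda_{S,1}\ge\cdots\ge\lambda_{S,|S|}\ge0$; set $\lambda_{S,j}=0$
for $j>|S|$. Its eigenvectors $\beta_{S,j}$, extended by zeros to
$\mathbb{R}^p$, are chosen so that the vectors $\X\beta_{S,j}$ are
orthonormal. The kernel matrix of this fit and the integrated kernel matrix
are
\[
\widehat K_S=\sum_{j=1}^{|S|}
\lambda_{S,j}\beta_{S,j}\beta_{S,j}^\top\widehat\Sigma,
\qquad
\widehat K=E_{\cP}\big[\widehat K_{\widehat\A^{(\cP)}}\big],
\]
where $E_\cP$ is the uniform average over partitions. Hung and Huang denote
the latter matrix by $\widehat K_{u,r}$. The iRP-SDR estimate $\widehat B$
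consists of $d$ linearly independent leading eigenvectors of $\widehat K$.
Ties may be broken arbitrarily, and any matrix of rank $d$ may be used if
these eigenvectors are undefined.

Let $\widehat B_S=[\beta_{S,1},\ldots,\beta_{S,d}]$ and
$g_S=\lambda_{S,d}-\lambda_{S,d+1}$. Given $\delta>0$, we measure the error
of a single fit by
\[
\eps_S=\begin{cases}
\|P_{\widehat B_S}-P_B\|_F&
\mbox{if $\widehat\Sigma_{SS}$ is invertible and $g_S\ge\delta$,}\\
\sqrt{2d}&\mbox{otherwise.}
\end{cases}
\]

Two elementary facts are needed. First, orthogonal projections $Q,R$ of
rank $d$ satisfy
\begin{equation}\label{proj}
\|Q-R\|_F^2=2\{d-\tr(QR)\}=2\|(I-R)Q\|_F^2\le2d\,\|(I-R)Q\|^2\le2d .
\end{equation}
Second, let $H$ be symmetric with eigenvalues
$1\ge\lambda_1\ge\cdots\ge\lambda_n\ge0$ and orthonormal eigenvectors
$u_j$, and let $Q$ project onto $\rmspan(u_1,\ldots,u_d)$. Then
\begin{equation}\label{trace}
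(\lambda_d-\lambda_{d+1})\|Q-R\|_F^2\le2\,\tr\{H(Q-R)\}\le\|Q-R\|_F^2 .
\end{equation}
Indeed, with $t_j=u_j^\top Ru_j\in[0,1]$, the trace equals
$\sum_{j\le d}\lambda_j(1-t_j)-\sum_{j>d}\lambda_jt_j$, while
$\sum_{j\le d}(1-t_j)=\sum_{j>d}t_j=\|Q-R\|_F^2/2$. In particular, $R=Q$
maximizes $\tr(HR)$.

\begin{lem}[integration inequality]\label{lem.int}
Fix data satisfying~(\ref{iso}), and let $E_S$ denote expectation under any
distribution on $\F$. If $\widehat B$ consists of $d$ leading eigenvectors
of $E_S\widehat K_S$, then
\[
\|P_{\widehat B}-P_B\|_F\le C\eta,\qquad \eta^2=E_S\,\eps_S^2,
\]
where $C$ depends only on $(d,\rho,\delta)$.
\end{lem}

\begin{proof}
The value of $C$ may change from line to line. By~(\ref{proj}), we may
assume that $\eta$ is below a small positive constant depending only on
$(d,\rho,\delta)$.

Factor $\widehat K_S=L_S\X$ and reverse the factors:
\[
L_S=\sum_j\lambda_{S,j}\beta_{S,j}(\X\beta_{S,j})^\top,\qquad
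T_S=\X L_S=\sum_j\lambda_{S,j}(\X\beta_{S,j})(\X\beta_{S,j})^\top .
\]
The $n\times n$ matrix $T_S$ is symmetric with $0\preceq T_S\preceq I$, and
$Q_S=P_{\X\widehat B_S}$ projects onto its $d$ leading eigenvectors.
By~(\ref{iso}), $\|L_S\|\le\rho\|T_S\|\le\rho$. Put $L=E_SL_S$ and
$T=E_ST_S=\X L$. Let $\widehat Q$ project onto any choice of $d$ leading
eigenvectors of $T$, and put $Q=P_{\X B}$ and $D_S=\|Q_S-\widehat Q\|_F$.

\emph{The error in $\mathbb{R}^n$.}
A unit vector $\X v$ with $v\in\rmspan(\widehat B_S)$ lies within
$\rho^2\eps_S$ of $\X P_Bv$, by~(\ref{iso}). Hence
$\|Q_S-Q\|_F\le C\eps_S$ by~(\ref{proj}). Since
$\tr(T\widehat Q)\ge\tr(TQ)$, the two sides of~(\ref{trace}) give
\[
E_S(g_SD_S^2)\le2E_S\tr\{T_S(Q_S-\widehat Q)\}
\le2E_S\tr\{T_S(Q_S-Q)\}\le C\eta^2 .
\]
If $g_S<\delta$, then $D_S\le\sqrt{2d}=\eps_S$. Therefore
\begin{equation}\label{D}
E_SD_S^2\le C\eta^2 .
\end{equation}

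\emph{The error in $\mathbb{R}^p$.}
Let $w=\widehat Qw$ be a unit vector. Then
$w^\top T_Sw\ge\lambda_{S,d}\|Q_Sw\|^2\ge\delta(1-D_S^2-\eps_S^2)$, the
last expression being negative if $g_S<\delta$. For small $\eta$, averaging
and~(\ref{D}) give
\begin{equation}\label{low}
\|Tw\|\ge w^\top Tw\ge\delta/2 .
\end{equation}
In the decomposition $L_Sw=L_SQ_Sw+L_S(\widehat Q-Q_S)w$, the first term
lies in $\rmspan(\widehat B_S)$. Thus $z_S=(I-P_B)L_Sw$ has norm at most
$\rho(\eps_S+D_S)$. It is supported on $S$ because $\A\subseteq S$, so
$\|\X z_S\|\le\rho\|z_S\|$. By~(\ref{D}), the average
$z=E_Sz_S=(I-P_B)Lw$ satisfies $\|z\|+\|\X z\|\le C\eta$. Moreover,
by~(\ref{iso}) and~(\ref{low}),
\[
\rho\|Lw\|\ge\|\X P_BLw\|=\|Tw-\X z\|\ge\delta/4
\]
for small $\eta$. It follows that
\begin{equation}\label{angle}
\|(I-P_B)v\|\le C\eta\|v\|\quad\mbox{for all }v\in\rmspan(L\widehat Q).
\end{equation}

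For $\lambda\ne0$, the matrix $L$ maps the $\lambda$-eigenspace of $T=\X L$
bijectively onto that of $E_S\widehat K_S=L\X$, with inverse
$\lambda^{-1}\X$. The $d$ leading eigenvalues of $T$ are positive
by~(\ref{low}). Hence $\rmspan(\widehat B)=\rmspan(L\widehat Q)$ for some
choice of $\widehat Q$, and the lemma follows from~(\ref{angle})
and~(\ref{proj}).
\end{proof}

\subsection{Consistent estimation of $\bm{\syx}$}\label{sec.est}

The remaining hypothesis of Hung and Huang is that SIR is consistent on any
set of covariates containing $\A$. We need it only for sets in $\F$. As $p$
changes with $n$, a choice of set is a sequence, and we read the hypothesis
as follows.
\begin{itemize}
\item[(C4)]
For some $\delta>0$, $\eps_{S_n}\to0$ in probability for every nonrandom
sequence $S_n\in\F$.
\end{itemize}
In words, the $d$ leading eigenvalues of SIR separate from the others, and
their eigenspace approaches $\syx$. Remark~\ref{rmk.sir} shows that this is
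no more than the classical meaning of consistency for SIR. Model (M2) in
Section~\ref{sec.examples} shows that the separation cannot be deleted.

\begin{thm}[consistency]\label{thm.main}
Suppose that (C0)--(C4) hold, $c=\kappa_1n^{-\kappa_2}$, and
$\log p=o(n^{1-2\kappa_2})$. Then $\|P_{\widehat B}-P_B\|_F\to0$ in
probability. More precisely,
\[
\|P_{\widehat B}-P_B\|_F=O_P(\alpha_n),\qquad
\alpha_n^2=\max_{S\in\F}E\eps_S^2\to0 .
\]
\end{thm}

\begin{proof}
The $\eps_S$ are bounded, so (C4), applied to a maximizing sequence, gives
$\alpha_n\to0$. Let $\eta^2=E_\cP\,\eps^2_{\A^{(\cP)}}$. The sets
$\A^{(\cP)}\in\F$ do not depend on the data, so $E\eta^2\le\alpha_n^2$. On
the event of Theorem~\ref{thm.screen} we have
$\widehat K=E_\cP\widehat K_{\A^{(\cP)}}$, and Lemma~\ref{lem.int} gives
$\|P_{\widehat B}-P_B\|_F\le C\eta$. Markov's inequality finishes the
proof.
\end{proof}

\begin{rmk}
Hung and Huang write $P_{\widehat K_{u,r}}$ in their conclusion. This must
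mean the projection onto their estimate, the $d$ leading eigenvectors, and
not onto the whole column space. For example, let $X_1,X_2,G$ be
independent standard normal variables, $Y=X_1+X_2+G$, and $r=1$. With three
or more slices, $\widehat K$ has rank two with probability tending to one,
although $d=1$.
\end{rmk}

\begin{rmk}\label{rmk.sir}
Assume (C0) and (C1). Let the law of $(Y,X_\A)$ and finitely many slices of
positive probability be fixed. The classical requirement for SIR is that
$\Sigma_{SS}^{-1}M_{SS}$, extended by zeros, has column space $\syx$.
Suppose this holds for each $S\in\F$. The nonzero eigenvalues are then
those of $(B^\top\Sigma B)^{-1}B^\top MB$, so they depend on neither $S$
nor $n$; let $2\delta$ be the smallest. Near the population values, the
eigenvalues and $P_{\widehat B_S}$ are Lipschitz functions of a bounded
number of sample moments, uniformly in $S$. These moments have variance
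$O(1/n)$ by (C1), and $\eps_S$ is bounded, so $\alpha_n^2=O(1/n)$. Thus
(C4) holds, and Theorem~\ref{thm.main} gives the rate $n^{-1/2}$, with no
factor involving $p$.
\end{rmk}

\section{Characteristics of the Proof}

Three features account for the brevity of the argument.
\begin{enumerate}
\item[(A1)]
There is one concentration estimate. Lemma~\ref{lem.dev} covers the
numerators and denominators of all DC values, as well as the sample
covariances. Nothing is truncated, which is why the exponent $1-2\kappa_2$
is not divided by three.

\item[(A2)]
Partitions are never counted. The union bound runs over at most $p^r$
blocks, and Lemma~\ref{lem.int} permits arbitrary weights. The same proof
therefore covers a Monte Carlo average over any number of partitions drawn
independently of the data.

\item[(A3)]
No limit of $\widehat K$ is computed, and no perturbation theorem is
invoked. Reversing the factors of $L\X$ gives a symmetric matrix between
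$0$ and $I$, to which~(\ref{trace}) applies. The proof needs no bound on
$\|\widehat\Sigma\|$, and the trailing eigenvalues of SIR need not vanish.
\end{enumerate}

\section{Examples}\label{sec.examples}

This section is not used in the proof. It gives two models that satisfy
(C1)--(C3) and in which $\|P_{\widehat B_{S_n}}-P_B\|_F\to0$ in probability
for all sets $S_n\supseteq\A$ of bounded size, yet iRP-SDR fails. Below,
$\sigma_1,\sigma_2$ are uniform random signs, the $G_j$ are standard
normal, and all the underlying variables are independent. The slices are
the values of $Y$, and $e_j$ is the $j$-th coordinate vector. In both
models a sufficient subspace must contain $e_1$, since otherwise the
Gaussian noise hides the sign of $X_1$.

\begin{enumerate}
\item[(M1)]
(Failure without (C0).) Take $r=1$, $p=2n$, $Y=X_1=\sigma_1$, and
\[
X_j=\zeta_j+\nu(Y+\nu G_j),\qquad j\ge2,
\]
where $\zeta_j$ equals $1$ and $-1$ with probability $n^{-3}$ each, and is
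zero otherwise. Then $B=e_1$, and (C2) holds with $\kappa_1=1/2$ and
$\kappa_2=0$. If both values of $Y$ are observed, SIR on any $S\ni1$ with
$|S|<n$ almost surely returns $\rmspan(e_1)$, with $g_S=1$. So (C4) holds.

With probability $1-O(1/n)$, both values of $Y$ are observed and all
sampled $\zeta_j$ vanish. Fix $n$ and let $\nu\downarrow0$. For $j\ge2$,
$\omega_{\{j\}}$ tends to the squared DC of $Y$ and $\zeta_j$, which is
zero. On the event just described, however, $\widehat\omega_{\{j\}}\to1$ by
scale invariance. Hence, for sufficiently small $\nu=\nu_n$, (C1) and (C3)
hold while all $2n$ covariates are retained with probability tending to
one. The SIR step is then undefined.

\item[(M2)]
(Failure without the gap.) Take $r=2$, $p=4$, $\mu=n^{-1/8}$,
$\nu=n^{-1/16}$, $W$ uniform on $(-1/2,1/2)$, and
\[
Y=2\sigma_1+\sigma_2,\qquad
X=(\sigma_1+W,\ \mu\sigma_2+G_2,\ \nu W+G_3,\ G_4)^\top .
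\]
Given $X$, $\sigma_1$ is the sign of $X_1$ and $\sigma_2$ has log odds
$2\mu X_2$, so $B=[e_1,e_2]$. Conditions (C0) and (C1) hold, and so does
(C3) because $(X_3,X_4)$ is independent of $Y$.

If $1\in J$, then $\omega_J$ has a positive limit. If $J=\{2,j\}$ with
$j\ge3$, the characteristic function of $(Y,X_J)$ at $(s,t_1,t_2)$ differs
from the product of those of $Y$ and $X_J$ by
\[
-\cos(2s)\sin(s)\sin(\mu t_1)\,e^{-t_1^2/2}\,Ee^{it_2X_j}.
\]
Now $\dcov^2(Y,X_J)$ is the integral of the squared modulus of this
difference against a fixed positive weight (Sz\'ekely, Rizzo and Bakirov,
2007). It is therefore at least a constant times $\mu^2$, and (C2) holds
with $\kappa_2=1/4$.

Here $M={\rm diag}(1,\mu^2,0,0)$, and the only nonzero covariance between
distinct covariates is $\Sigma_{13}=\nu/12$. Since $\nu\to0$ and
$\mu^2\gg n^{-1/2}$, the SIR subspace tends to $\rmspan(e_1,e_2)$ on every
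$S\supseteq\A$. By Theorem~\ref{thm.screen}, with probability tending to
one, one of the three partitions retains $\{1,2\}$ and the other two retain
everything. The population average of the kernels is block diagonal. Its
entries on coordinates $2$ and $4$ are $\mu^2/(1+\mu^2)$ and $0$, and its
block on $\{1,3\}$ is
\[
\big(\tfrac13v_1v_1^\top+\tfrac23v_2v_2^\top\big)\Sigma_0,\qquad
v_1=(1/\Sigma_{11},0)^\top,\quad v_2=\Sigma_0^{-1}(1,0)^\top,
\]
where $\Sigma_0$ is the covariance matrix of $(X_1,X_3)$. This block has
trace of order $1$ and determinant of order $\nu^2$, hence eigenvalues of
orders $1$ and $\nu^2$. The sampling error is $O_P(n^{-1/2})$ and
$\nu^2\gg\mu^2\gg n^{-1/2}$. Thus $\rmspan(\widehat B)$ tends to the wrong
subspace $\rmspan(e_1,e_3)$.
\end{enumerate}

\section{Discussion}

The consistency of iRP-SDR reduces to a deviation bound for blocks and a
trace inequality for averages. With the conditions (C0) and (C4) spelled
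out, this proves the theorem of Hung and Huang for every fixed block size,
with their critical value, and over a larger range of $p$. Apart from (C4),
the only property of SIR used is
$0\preceq\widehat M\preceq\widehat\Sigma$, so the proof applies to any
other core method with this property.

Like the original theorem, ours concerns screening by a threshold. In their
numerical work, Hung and Huang instead retain a prescribed number of
covariates, proportional to $n$. The retained sets then have unbounded size
and depend on the data even when no active covariate is missed. Consistency
of that version is not addressed here.

\section*{References}
\begin{description}
\item
Cook, R. D. (1994). On the interpretation of regression plots.
\emph{Journal of the American Statistical Association}, 89, 177--189.

\item
Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of
principal eigenspaces. \emph{The Annals of Statistics}, 47, 3009--3031.

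\item
Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear
transformations I. \emph{Proceedings of the National Academy of Sciences},
35, 652--655.

\item
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 58,
13--30.

\item
Hung, H. and Huang, S. Y. (2017). Sufficient dimension reduction via
random-partitions for large-$p$-small-$n$ problem. arXiv:1703.07246.
Journal version: \emph{Biometrics} (2019), 75, 245--255.

\item
Huo, X. and Sz\'ekely, G. J. (2016). Fast computing for distance
covariance. \emph{Technometrics}, 58, 435--447.

\item
Li, K. C. (1991). Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association}, 86, 316--327.

\item
Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance
correlation learning. \emph{Journal of the American Statistical
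Association}, 107, 1129--1139.

\item
Oh, S., Han, S. and Park, G. (2026). The statistical cost of causal
discovery with feedback. arXiv:2609.34050.

\item
Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and
testing dependence by correlation of distances. \emph{The Annals of
Statistics}, 35, 2769--2794.

\item
Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation
in high dimensions. \emph{The Annals of Statistics}, 41, 2905--2947.

\item
Zhou, W. and Cannings, T. I. (2024). Random-projection ensemble dimension
reduction. arXiv:2410.04922.
\end{description}

\end{document}
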